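# Differential properties of generalized weak vector variational inequalities on unbounded sets: an exact formula under regularity at infinity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the set-valued map associated with a generalized weak vector variational inequality whose feasible set is closed but possibly unbounded. For a $C^1$ operator satisfying a regularity condition at infinity, we show that its contingent derivative is the whole space on a cone of escape directions and is given by the formula of Zhu, Li and Teo in all other directions. The condition is vacuous for compact sets and allows unbounded fibres. For data definable in an o-minimal structure, it holds at every point after adding any polynomial of degree at most $d$ outside a set of codimension at least $d+1$. For operators polynomial in the second variable, we compute the escape cone from first-order data under a transversality condition, which is generic on every closed convex or definable set. For Minty problems, we obtain an exact formula for every continuous operator. Under regularity at infinity, we also determine when the known necessary optimality condition remains valid.

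**Keywords** Contingent derivative · Generalized weak vector variational inequality · Unbounded feasible set · Asymptotic critical value · Optimality conditions

**Mathematics Subject Classification** 49J40 · 49J53 · 90C31 · 90C46

## 1 Introduction

Vector variational inequalities go back to Giannessi [7]. Chen, Goh and Yang [5] attached set-valued gap functions to them. Such a gap function consists of the maximal or weakly maximal points of an auxiliary set-valued map, so its sensitivity analysis starts from the contingent derivative of that map.

Li, Yan and Chen [11] computed this derivative for the weak vector variational inequality (WVVI) under a coerciveness condition. Meng and Li [14] treated the Minty weak vector variational inequality (MWVVI) by means of the $\Phi$-contingent cone, and Li and Zhai [12] obtained second-order asymptotic results. Zhu, Li and Teo [18] unified the first-order formulas as follows. Let $K\subset\mathbb R^n$, let $F$ map $\mathbb R^n\times\mathbb R^n$ into the space $\mathbb B(\mathbb R^n,\mathbb R^m)$ of linear operators, and let $C\subset\mathbb R^m$ be a pointed closed convex cone with nonempty interior. Put
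$$f(x,z):=F(x,z)(x-z),\qquad G(x):=f(x,K),\qquad \Omega(x,y):=\{z\in K\mid f(x,z)=y\}.$$
A point $\hat x\in K$ solves the generalized weak vector variational inequality (GWVVI) if $G(\hat x)\cap\operatorname{int}C=\emptyset$. There are two classical cases.

**Case (∗)** $F(x,z)=H(x)$, which gives the (WVVI).

**Case (∗∗)** $F(x,z)=Q(z)$, which gives the (MWVVI).

For $(\hat x,\hat y)\in\operatorname{gph}G$, write $\hat F:=f(\hat x,\cdot)$ and
$$D_0(u):=\bigcup_{\bar x\in\Omega(\hat x,\hat y)}\big(\nabla_xf(\hat x,\bar x)u+T_{\hat F}(K,\bar x)\big).\tag{1}$$
The main result of [18], Theorem 3.1, states that the contingent derivative $DG(\hat x,\hat y)$ equals $D_0$ when $F$ is $C^1$ and $K$ is compact.

Compactness excludes complementarity problems and unconstrained problems. The later exact formulas known to us also prevent the relevant preimages from escaping to infinity. The image rules of Benko [3] and of Benko and Mehlitz [4] use inner semicompactness and inner calmness\*. Bao and Cao [2, Proposition 3.6] assume locally bounded level sets. Without some restriction of this kind, the equality $DG(\hat x,\hat y)=D_0$ is false. For a generic operator, it fails at every nonzero solution of a scalar complementarity problem (Corollary 4.1).

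In this paper we find the missing term. Define the *escape cone*, which may be empty, by
$$U:=\{u\mid \exists\, t_i\downarrow0,\ u_i\to u,\ z_i\in K \text{ with } \|z_i\|\to\infty,\ f(\hat x+t_iu_i,z_i)=\hat y\}.$$
For closed $K$ and a $C^1$ map $F$ that is regular at infinity (Definition 3.1), we prove that
$$DG(\hat x,\hat y)(u)=\begin{cases}\mathbb R^m,&u\in U,\\ D_0(u),&u\notin U.\end{cases}\tag{2}$$
This contains the theorem of [18]. If $K$ and $F$ are semialgebraic, or more generally definable, then (2) holds at *every* point of the graph after almost every constant shift of $F$. If $F$ is polynomial in $z$, we express $U$ through first-order data at $\hat x$, under a transversality condition that is generic when $K$ is convex or definable. In Case (∗∗) we obtain an exact formula with no condition at infinity. For general $F$ some condition is necessary, as Examples 3.2 and 3.3 show.

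Our regularity condition is modelled on the Malgrange condition as used by Rabier [15]. The definable argument adapts the Sard theorems of Kurdyka, Orro and Simon [10] and of Ioffe [8]. Normal cones and coderivatives at infinity are studied in [9].

Section 2 collects the tools. Section 3 proves the derivative formulas and the genericity of their hypotheses. Section 4 deals with optimality conditions.

## 2 Notations and preliminaries

Norms are Euclidean unless indicated, and $t_i\downarrow0$ means $0<t_i\to0$. For a sequence $z_i$ we put $\rho_i:=\|z_i\|$. We write $z_i\to_w\infty$ if $\rho_i\to\infty$ and $z_i/\rho_i\to w$. The recession cone of a closed convex set $K$ is $K^\infty$. Hausdorff dimension is denoted by $\dim_H$. It is countably stable, does not increase under locally Lipschitz maps, and increases by at most $k$ under products with $\mathbb R^k$ [13].

**Definition 2.1** [1,16] The contingent cone $T(S,z)$ of $S$ at $z\in S$ consists of the limits of $(z_i-z)/t_i$ with $z_i\in S$ and $t_i\downarrow0$. The regular normal cone is its polar,
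$$N(S,z):=\{\xi\mid \xi^\top h\le0\ \ \forall h\in T(S,z)\}.$$
The contingent derivative $DG(\hat x,\hat y)$ is the map whose graph is $T(\operatorname{gph}G,(\hat x,\hat y))$.

**Definition 2.2** [14] For $\Phi:\mathbb R^n\to\mathbb R^m$, the $\Phi$-contingent cone $T_\Phi(S,z)$ consists of the limits of $(\Phi(z_i)-\Phi(z))/t_i$ with $z_i\in S$, $z_i\to z$ and $t_i\downarrow0$.

We shall solve equations by a standard penalization in the spirit of Ekeland [6].

**Proposition 2.1** *Let $K$ be closed and $f$ be $C^1$. Let $(x_0,z_0)\in\mathbb R^n\times K$, $b\in\mathbb R^m$ and $\varepsilon,\alpha,\beta>0$, with $\|f(x_0,z_0)-b\|\le\varepsilon$. Then there is $(x,z)\in\mathbb R^n\times K$ such that*
$$\|x-x_0\|\le\alpha,\qquad\|z-z_0\|\le\beta,\qquad\|f(x,z)-b\|\le\varepsilon,$$
*and either $f(x,z)=b$, or some unit vector $\lambda$ satisfies*
$$\|\nabla_xf(x,z)^\top\lambda\|\le 2\varepsilon/\alpha,\qquad \operatorname{dist}\big(\nabla_zf(x,z)^\top\lambda,N(K,z)\big)\le2\varepsilon/\beta.\tag{3}$$

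*Proof* Let $(x,z)$ minimize the coercive function
$$\|f(x,z)-b\|+\varepsilon\alpha^{-2}\|x-x_0\|^2+\varepsilon\beta^{-2}\|z-z_0\|^2$$
on $\mathbb R^n\times K$. The minimum is at most $\varepsilon$, which gives the first three bounds. If $f(x,z)\ne b$, put $\lambda:=(b-f(x,z))/\|b-f(x,z)\|$. Fermat's rule gives
$$\nabla_xf(x,z)^\top\lambda=2\varepsilon\alpha^{-2}(x-x_0),\qquad \nabla_zf(x,z)^\top\lambda-2\varepsilon\beta^{-2}(z-z_0)\in N(K,z),$$
and (3) follows. □

"Definable" refers to a fixed o-minimal structure on the real field, for instance that of the semialgebraic sets. We use the following facts from [17].

- Sets given by first-order formulas in definable data are definable. Definable families of nonempty sets have definable selections.
- A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function on $(0,\delta)$ has a limit in $[-\infty,+\infty]$ at $0$.
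- A definable set is a finite union of definable $C^1$ submanifolds. A definable subset of $\mathbb R^k$ either contains a ball, or has dimension less than $k$ and is null and nowhere dense.
- A definable map on an open subset of $\mathbb R^k$ is $C^1$ off a closed definable set of dimension less than $k$.
- For nonempty definable $S$, one has $\dim(\operatorname{cl}S\setminus S)<\dim S$. If a definable map $\pi$ on $S$ has fibres of dimension at most $k$, then $\dim\pi(S)\le\dim S\le\dim\pi(S)+k$.

The next proposition is a familiar o-minimal fact, and the one after it is a version for families of the Sard theorems in [8,10]. We prove both in the form we need.

**Proposition 2.2** *Let $B\subset\mathbb R^m$ be an open ball. Let $\varphi:B\times(0,\delta)\to\mathbb R^k$ be definable, with finite limits $\varphi_0(y)=\lim_{s\downarrow0}\varphi(y,s)$. After passing to a suitable ball inside $B$ and reducing $\delta$, both maps are $C^1$, and $\nabla_y\varphi(y,s)\to\nabla\varphi_0(y)$ as $s\downarrow0$ for every $y\in B$.*

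*Proof* The set $E$ of points near which $\varphi$ is not $C^1$ has dimension at most $m$. Hence $\operatorname{cl}E\cap(B\times\{0\})$ has dimension less than $m$. After shrinking, $\varphi$ and $\varphi_0$ are therefore $C^1$.

It suffices to consider $k=1$ and one partial derivative $\partial$ in $y$. Let $l(y):=\lim_{s\downarrow0}\partial\varphi(y,s)\in[-\infty,+\infty]$. The definable set $\{l>\partial\varphi_0\}$ is covered by the countably many definable sets
$$\{y\mid \partial\varphi_0(y)<c<\partial\varphi(y,s)\ \ \forall s\in(0,\eta)\},\qquad c,\eta\in\mathbb Q,\quad 0<\eta<\delta.$$
Suppose one of them contains a ball. On that ball the difference quotients of $\varphi(\cdot,s)$ in the chosen variable are at least $c$ for $s<\eta$. So are those of $\varphi_0$, contrary to $\partial\varphi_0<c$. Thus $\{l>\partial\varphi_0\}$ is null, and hence nowhere dense. The same holds for $\{l<\partial\varphi_0\}$, and a smaller ball avoids both sets. □

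**Proposition 2.3** *Let $X\subset(0,1)\times\mathbb R^k$ be bounded and definable, with fibres $X_s$. Let $h$ be a definable $C^1$ map from an open set containing $X$ to $\mathbb R^m$. For $(s,p)\in X$, put*
$$\nu(s,p):=\min_{\|\lambda\|=1}\operatorname{dist}\big(\nabla_ph(s,p)^\top\lambda,N(X_s,p)\big).$$
*Let $\Lambda$ be the set of limits of $h(s_i,p_i)$, where $(s_i,p_i)\in X$, $s_i\downarrow0$ and $\nu(s_i,p_i)\to0$. Then $\dim\Lambda<m$.*

*Proof* Suppose that the definable set $\Lambda$ contains a ball $B$. Then $X_s\neq\emptyset$ for all small $s$. For $y\in B$, the definable function
$$s\mapsto\inf_{p\in X_s}\big(\|h(s,p)-y\|+\nu(s,p)\big)$$
tends to $0$ along a sequence, and hence as $s\downarrow0$. Select definably a point $p(y,s)\in X_s$ attaining the infimum up to $s$, and put $q(y,s):=h(s,p(y,s))$. As $s\downarrow0$, we have $q(y,s)\to y$ and $\nu(s,p(y,s))\to0$. Also $p(y,s)$ converges, since $X$ is bounded.

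Apply Proposition 2.2 to $(p,q)$, and fix $y$ in the resulting ball. Then $\nabla_yp(y,s)$ stays bounded and $\nabla_yq(y,s)\to I$. Let the unit vector $\lambda_s$ and the normal vector $\xi_s$ attain $\nu(s,p(y,s))$. The columns of $\nabla_yp$ and their negatives are tangent to $X_s$, so $(\nabla_yp)^\top\xi_s=0$. Consequently
$$(\nabla_yq)^\top\lambda_s=(\nabla_yp)^\top\big((\nabla_ph)^\top\lambda_s-\xi_s\big)\to0,$$
which contradicts $\nabla_yq\to I$. □

**Definition 2.3** The normal bundle at infinity of a closed set $K$ is
$$\mathcal N(K):=\{(w,\xi)\mid\exists\, z_i\in K,\ \xi_i\in N(K,z_i)\text{ with } z_i\to_w\infty,\ \xi_i\to\xi\}.$$

A diagonal argument shows that $\mathcal N(K)$ is closed.

**Proposition 2.4** *Let $K\subset\mathbb R^n$ be a finite union of closed sets, each of which is bounded, convex or definable. Then $\dim_H\mathcal N(K)\le n-1$.*

*Proof* If $z\in K'\subset K$, then $N(K,z)\subset N(K',z)$. So it suffices to treat one set. For bounded $K$, the bundle is empty.

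Let $K$ be convex and $(w,\xi)\in\mathcal N(K)$. Then $w\in K^\infty$, and $\xi$ lies in the polar cone $V$ of $K^\infty$. For fixed $z_0\in K$ we have $\xi_i^\top(z_i-z_0)\ge0$, whence $\xi^\top w=0$. Thus $w$ and $\xi$ are the projections of $w+\xi$ onto $K^\infty$ and $V$. Since $\|w\|=1$, the point $w+\xi$ lies on the boundary of the convex set $\{p\mid\operatorname{dist}(p,V)\le1\}$. Hence $\mathcal N(K)$ lies in a Lipschitz image of a set of dimension at most $n-1$.

Let $K$ be definable, and write it as a finite union of definable $C^1$ submanifolds. A regular normal at a point of one of them is orthogonal to its tangent space. So the definable set
$$\{(1/\|z\|,\,z/\|z\|,\,\xi)\mid z\in K\setminus\{0\},\ \xi\in N(K,z)\}$$
has dimension at most $n$. The set $\{0\}\times\mathcal N(K)$ lies in its closure and is disjoint from it, so it has dimension at most $n-1$. □

## 3 Differential properties of $G$ on unbounded sets

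From now on, $K$ is nonempty and closed, $F$ is $C^1$ unless stated otherwise, and $(\hat x,\hat y)\in\operatorname{gph}G$. By definition, $v\in DG(\hat x,\hat y)(u)$ if and only if there are $t_i\downarrow0$, $(u_i,v_i)\to(u,v)$ and $z_i\in K$ with
$$f(\hat x+t_iu_i,z_i)=\hat y+t_iv_i.\tag{4}$$
Let $D_\infty(u)$ be the set of those $v$ for which this is possible with $\rho_i\to\infty$. The bounded sequences are handled by the argument of [18].

**Lemma 3.1** *For every $u$, $DG(\hat x,\hat y)(u)=D_0(u)\cup D_\infty(u)$. Only the continuity of $f$ and $\nabla_xf$ is needed.*

*Proof* We have the identity
$$\frac{f(\hat x+t_iu_i,z_i)-\hat y}{t_i}=\frac{\hat F(z_i)-\hat y}{t_i}+\int_0^1\nabla_xf(\hat x+\theta t_iu_i,z_i)u_i\,d\theta.\tag{5}$$
Assume (4). Either $\rho_i\to\infty$, or a subsequence of $z_i$ tends to some $\bar x\in\Omega(\hat x,\hat y)$. In the latter case, (5) gives $v-\nabla_xf(\hat x,\bar x)u\in T_{\hat F}(K,\bar x)$. Conversely, insert into (5) the sequences defining an element of $T_{\hat F}(K,\bar x)$, with $u_i=u$. This gives $D_0(u)\subset DG(\hat x,\hat y)(u)$. □

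A *test sequence* at $\hat x$ is a sequence $(x_i,z_i,\lambda_i)\in\mathbb R^n\times K\times\mathbb R^m$ with $x_i\to\hat x$, $\rho_i\to\infty$ and $\|\lambda_i\|=1$. Along it we consider
$$\mu_1:=\|\nabla_xf(x_i,z_i)^\top\lambda_i\|,\qquad \mu_2:=\rho_i\operatorname{dist}\big(\nabla_zf(x_i,z_i)^\top\lambda_i,N(K,z_i)\big).$$

**Definition 3.1**

(i) $F$ is *regular at infinity* at $(\hat x,\hat y)$ if there is no test sequence at $\hat x$ along which $f(x_i,z_i)\to\hat y$, $\mu_1$ is bounded and $\mu_2\to0$.

(ii) For $k\ge1$, $F$ is *$k$-regular* at $\hat x$ if there is no test sequence at $\hat x$ along which $\|f(x_i,z_i)\|+\mu_1+\mu_2=o(\rho_i^k)$.

Clearly (ii) implies (i) for every $\hat y$. Deleting the requirement on $\mu_1$ from (i) would give a Malgrange condition, uniform in $x$. Condition (i) is weaker: it permits asymptotic critical values, provided that they move infinitely fast with $x$.

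**Theorem 3.1** *Let $K$ be closed, and let $F$ be $C^1$ and regular at infinity at $(\hat x,\hat y)\in\operatorname{gph}G$. Then (2) holds for every $u\in\mathbb R^n$.*

*Proof* If $u\in U$, then $0\in D_\infty(u)$. By Lemma 3.1, it therefore suffices to prove that $D_\infty(u)\neq\emptyset$ implies both $D_\infty(u)=\mathbb R^m$ and $u\in U$.

Assume (4) with $\rho_i\to\infty$. Fix $v'\in\mathbb R^m$, a constant $c>\sup_i\|v_i-v'\|$, and $\eta>0$. Apply Proposition 2.1 at $(\hat x+t_iu_i,z_i)$ with
$$b=\hat y+t_iv',\qquad\varepsilon=ct_i,\qquad\alpha=\eta t_i,\qquad\beta=\rho_i/2.$$
We obtain $x_i'=\hat x+t_iu_i'$ and $z_i'\in K$ such that
$$\|u_i'-u_i\|\le\eta,\qquad \rho_i/2\le\|z_i'\|\le3\rho_i/2,\qquad f(x_i',z_i')\to\hat y.$$
If (3) occurred for infinitely many $i$, these points would give a test sequence with $\mu_1\le2c/\eta$ and $\mu_2\le6ct_i$. This is excluded by regularity at infinity. Hence, for all large $i$,
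$$f(\hat x+t_iu_i',z_i')=\hat y+t_iv'.\tag{6}$$

Now take $\eta=1,\frac12,\frac13,\dots$, and choose one such index for each value, in increasing order. Along the resulting subsequence, (6) holds with $u_i'\to u$ and $\|z_i'\|\to\infty$. Thus $v'\in D_\infty(u)$. The choice $v'=0$ in (6) shows that $u\in U$. □

We next show that the hypothesis rarely fails for definable data. Let $\mathcal R_d$ be the space of polynomial maps $R:\mathbb R^n\to\mathbb B(\mathbb R^n,\mathbb R^m)$ of degree at most $d$. We write $F+R$ for the map $F(x,z)+R(z)$.

**Theorem 3.2** *Let the closed set $K$ and the $C^1$ map $F$ be definable, and let $d\ge0$. There is a definable set $Z\subset\mathcal R_d$ of codimension at least $d+1$ such that, for every $R\notin Z$, the map $F+R$ is $1$-regular at every $\hat x\in\mathbb R^n$. For these maps, (2) holds at every point of the graph and in every direction.*

*Proof* Let $e$ be one of the $2n$ signed coordinate vectors. Let $Z_e$ consist of those $R$ for which the $1$-regularity of $F+R$ is violated, at some point, by a test sequence with $e^\top z_i=\|z_i\|_\infty$. This is a first-order condition, so $Z_e$ is definable. By passing to subsequences, the exceptional set is $Z=\bigcup_eZ_e$.

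Fix $e$ and $R_0\in\mathcal R_d$. For $a=(a_0,\dots,a_d)\in(\mathbb R^m)^{d+1}$, put
$$R_a(z):=R_0(z)+\sum_{j=0}^d(e^\top z)^j\,a_je^\top,\qquad A:=\{a\mid R_a\in Z_e\}.$$
The maps $R_a$ fill a coset of a fixed subspace of dimension $(d+1)m$. Since $R_0$ is arbitrary, it suffices to prove that
$$\dim A\le(d+1)(m-1).\tag{7}$$

Let $f_0$ and $f_a$ be the maps $f$ associated with $F+R_0$ and $F+R_a$. With $\sigma(x,z):=e^\top(z-x)$, we have
$$\frac{f_0}{\sigma}=\frac{f_a}{\sigma}+\sum_{k=0}^d(e^\top z)^ka_k\qquad\text{where }\sigma>0.\tag{8}$$
For integers $J\ge1$ and $0\le j\le d$, define
$$X^J:=\{(s,x,\omega)\mid 0<s<1/(2J),\ \|x\|\le J,\ \omega/s\in K,\ e^\top\omega=\|\omega\|_\infty=1\},$$
$$h_j(s,x,\omega):=s^j\,\frac{f_0(x,\omega/s)}{\sigma(x,\omega/s)}-\sum_{k>j}s^{j-k}a_k .$$
These data satisfy the assumptions of Proposition 2.3, with $p=(x,\omega)$. The resulting null set $\Lambda_j^J$ depends on $a$ only through $a_{j+1},\dots,a_d$.

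Let $a\in A$, and take a corresponding test sequence. Along it,
$$f_a=o(\rho_i),\qquad(\nabla_xf_a)^\top\lambda_i=o(\rho_i),\qquad\operatorname{dist}\big((\nabla_zf_a)^\top\lambda_i,N(K,z_i)\big)\to0.\tag{9}$$
Put $s_i:=1/(e^\top z_i)$, $\omega_i:=s_iz_i$ and $\sigma_i:=\sigma(x_i,z_i)$. Then $s_i\sigma_i\to1$, the ratio $\rho_i/\sigma_i$ is bounded for large $i$, and $(s_i,x_i,\omega_i)\in X^J$ for some $J$ and all large $i$. At these points, (8) and (9) give
$$h_j=s_i^j\frac{f_a}{\sigma_i}+\sum_{k\le j}s_i^{j-k}a_k\to a_j,$$
$$(\nabla_xh_j)^\top\lambda_i=s_i^j\left(\frac{(\nabla_xf_a)^\top\lambda_i}{\sigma_i}+\frac{\lambda_i^\top f_a}{\sigma_i^2}\,e\right)\to0,$$
$$(\nabla_\omega h_j)^\top\lambda_i\in\frac{s_i^j}{s_i\sigma_i}(\nabla_zf_a)^\top\lambda_i+\mathbb Re.$$
The contingent cone of $X^J_{s_i}$ at $(x_i,\omega_i)$ lies in $\mathbb R^n\times(T(K,z_i)\cap e^\perp)$. Its polar therefore contains $\{0\}\times(N(K,z_i)+\mathbb Re)$. By (9), the quantity $\nu$ of Proposition 2.3 tends to $0$, and so $a_j\in\Lambda_j^J$.

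Thus, when $a_{j+1},\dots,a_d$ are fixed, the values of $a_j$ occurring in $A$ lie in the null set $\bigcup_J\Lambda_j^J$. They form a definable set, which consequently has dimension at most $m-1$. Applying the fibre dimension inequality for $j=d,d-1,\dots,0$ gives (7). The last assertion follows from Theorem 3.1. □

**Remark 3.1** If $K$ is compact, there are no test sequences and $U=\emptyset$, so Theorem 3.1 reduces to [18, Theorem 3.1]. For $d=0$, Theorem 3.2 covers almost every constant shift of $F$, and such shifts preserve Cases (∗) and (∗∗). Definability matters only at infinity. Indeed, $1$-regularity is unaffected by changing $K$ inside a ball. It is also unaffected by adding a $C^1$ map $E$ such that $\|E\|+\|\nabla_xE\|+\|z\|\,\|\nabla_zE\|\to0$ as $\|z\|\to\infty$, locally uniformly in $x$.

The definition of $U$ involves points near $\hat x$. We now compute it from data at $\hat x$ alone, without assuming definability. Let $\mathcal F_d$ be the space of maps
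$$F(x,z)=\sum_{|\kappa|\le d}z^\kappa H_\kappa(x),\qquad H_\kappa\in C^1(\mathbb R^n,\mathbb B(\mathbb R^n,\mathbb R^m)).$$
It is a Fréchet space under locally uniform $C^1$ convergence of the coefficients, and $\mathcal F_0$ is Case (∗). The leading form of $f$ is
$$g(x,w):=-\sum_{|\kappa|=d}w^\kappa H_\kappa(x)w .$$
Whenever $x_i\to\hat x$ and $z_i\to_w\infty$, we have
$$\big(\rho_i^{-d-1}f,\ \rho_i^{-d-1}\nabla_xf,\ \rho_i^{-d}\nabla_zf\big)(x_i,z_i)\to(g,\nabla_xg,\nabla_wg)(\hat x,w).\tag{10}$$
In analogy with Definition 2.2, let $T^\infty(w)$ be the set of limits of
$$\frac{\hat F(z_i)-\hat y}{t_i\rho_i^{d+1}},\qquad t_i\downarrow0,\quad z_i\in K,\quad z_i\to_w\infty .$$
It is empty unless $g(\hat x,w)=0$. Put
$$L:=\bigcup_{\|w\|=1}\{u\mid-\nabla_xg(\hat x,w)u\in T^\infty(w)\}.$$
Both $D_0$ and $L$ depend on $F$ only through the values $H_\kappa(\hat x)$ and $\nabla H_\kappa(\hat x)$, which we call the *first-order data*.

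**Definition 3.2** A map $F\in\mathcal F_d$ is *transversal at infinity* at $\hat x$ if there are no $(w,\xi)\in\mathcal N(K)$ and unit vector $\lambda$ with
$$g(\hat x,w)=0,\qquad\nabla_xg(\hat x,w)^\top\lambda=0,\qquad\nabla_wg(\hat x,w)^\top\lambda=\xi.\tag{11}$$

**Theorem 3.3** *Let $K$ be closed, $F\in\mathcal F_d$ and $(\hat x,\hat y)\in\operatorname{gph}G$.*

(i) *For every $u\notin L$, $DG(\hat x,\hat y)(u)=D_0(u)$.*

(ii) *If $F$ is transversal at infinity at $\hat x$, then $U=L$ and (2) holds.*

(iii) *Let $\mathcal J$ be the set of maps in $\mathcal F_d$ with the same first-order data as $F$. For a residual subset of $\mathcal J$, the contingent derivative at $(\hat x,\hat y)$ equals $\mathbb R^m$ in every direction $u\in L\setminus\{0\}$. Transversality is not required here.*

*Proof* If $t_i\downarrow0$, $u_i\to u$ and $z_i\to_w\infty$, then (5) and (10) give
$$\frac{f(\hat x+t_iu_i,z_i)-\hat y}{t_i\rho_i^{d+1}}=\frac{\hat F(z_i)-\hat y}{t_i\rho_i^{d+1}}+\nabla_xg(\hat x,w)u+o(1).\tag{12}$$

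(i) Suppose that (4) holds with $\rho_i\to\infty$, and pass to a subsequence with $z_i\to_w\infty$. The left side of (12) tends to $0$, so $u\in L$. Hence $D_\infty(u)=\emptyset$ for $u\notin L$, and Lemma 3.1 applies. We have also shown that $U\subset L$.

(ii) By (10), a test sequence violating $(d+1)$-regularity would have a subsequence whose limit solves (11). So $F$ is $(d+1)$-regular at $\hat x$, and Theorem 3.1 gives (2).

Let $u\in L$. By (12), there are $t_i\downarrow0$, $\eta_i\downarrow0$ and $z_i\in K$ with $\rho_i\to\infty$ such that
$$\|f(\hat x+t_iu,z_i)-\hat y\|\le\varepsilon_i:=\eta_i^2t_i\rho_i^{d+1}.\tag{13}$$
Apply Proposition 2.1 at $(\hat x+t_iu,z_i)$ with $b=\hat y$, $\varepsilon=\varepsilon_i$, $\alpha=\eta_it_i$ and $\beta=\rho_i/2$. We get points $(x_i',z_i')$ with $(x_i'-\hat x)/t_i\to u$ and $\rho_i/2\le\|z_i'\|\le3\rho_i/2$. If (3) occurred infinitely often, we would have a test sequence with
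$$\|f\|+\mu_1+\mu_2\le\|\hat y\|+7\varepsilon_i+2\eta_i\rho_i^{d+1}=o(\|z_i'\|^{d+1}),$$
which is impossible. Thus $f(x_i',z_i')=\hat y$ for large $i$, and $u\in U$.

(iii) The set $\mathcal J$ is a closed affine subspace of $\mathcal F_d$, and hence a Baire space. Fix $u\in L\setminus\{0\}$, $v\in\mathbb R^m$ and an integer $j\ge1$. Let $O(u,v,j)$ be the set of $\tilde F\in\mathcal J$ whose associated map $\tilde f$ satisfies
$$\|\tilde f(\hat x+tu,z)-\hat y-tv\|<t/j\quad\text{for some }t\in(0,1/j)\text{ and }z\in K .$$
This set is open.

To prove that it is dense, take $\tilde F\in\mathcal J$. Since $L$ is the same for all maps in $\mathcal J$, we can choose $t_i,z_i$ as in (13) for $\tilde f$. Put $x_i:=\hat x+t_iu$. Then
$$r_i:=\tilde f(x_i,z_i)-\hat y-t_iv=o(t_i\rho_i^{d+1}).$$
Let $\chi$ be a smooth function with $\chi(0)=1$, supported in the ball of radius $\|u\|/2$ about $0$. Put
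$$E_i(x,z):=\chi\Big(\frac{x-x_i}{t_i}\Big)\Big(\frac{z_i^\top z}{\rho_i^2}\Big)^d\ \frac{r_i(x_i-z_i)^\top}{\|x_i-z_i\|^2}.$$
The coefficients of $E_i$ vanish near $\hat x$, are uniformly $o(t_i)$, and have derivatives that are uniformly $o(1)$. Moreover, $E_i(x_i,z_i)(x_i-z_i)=r_i$. So $\tilde F-E_i$ tends to $\tilde F$ and lies in $O(u,v,j)$ for large $i$.

Now intersect these sets over all $j$ and over a countable dense set of pairs $(u,v)$ in $(L\setminus\{0\})\times\mathbb R^m$. The assertion follows because a contingent derivative has closed graph. □

By (i) and (iii), whenever the first-order data determine the derivative in a nonzero direction at all, its value is given by (2) with $L$ in place of $U$.

**Theorem 3.4** *Let $K$ be closed with $\dim_H\mathcal N(K)<n$, which holds for all the sets in Proposition 2.4. For every compact $X\subset\mathbb R^n$, the maps that are transversal at infinity at all points of $X$ form an open dense subset of $\mathcal F_d$. Hence, for a residual set of $F\in\mathcal F_d$, formula (2) holds with $U=L$ at every point of $\operatorname{gph}G$.*

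*Proof* Suppose that $F_j\to F$ and that $F_j$ admits a solution $(x_j,w_j,\xi_j,\lambda_j)$ of (11) with $x_j\in X$. These solutions are bounded and $\mathcal N(K)$ is closed, so a cluster point solves (11) for $F$. This proves openness.

For density, we may assume that $F$ has $C^\infty$ coefficients. Let $\mathcal R\subset\mathcal F_d$ be the finite-dimensional space of maps that are affine in $x$ and homogeneous of degree $d$ in $z$. Adding $R\in\mathcal R$ to $F$ adds $r(x,w):=-R(x,w)w$ to $g$.

Fix $\theta=(x,w,\xi,\lambda)$ with $\|w\|=\|\lambda\|=1$. For $a\in\mathbb R^m$ and $m\times n$ matrices $A,B$ with $Bw=0$, the choice
$$R(x',z)=-(w^\top z)^d\big((a+A(x'-x))w^\top+B\big)$$
gives $r(x,w)=a$, $\nabla_xr(x,w)=A$, and $\nabla_wr(x,w)=B$ on $w^\perp$. Now write (11) for $F+R$ at $x$, and project its last equation onto $w^\perp$. By the preceding computation, this is a system of $c:=m+2n-1$ independent affine equations in $R$. With a smooth local basis of $w^\perp$, its coefficients are smooth in $\theta$. Locally in $\theta$, it determines $c$ coordinates of $R$ as smooth functions of $\theta$ and of the other coordinates.

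Therefore the set of $R$ for which transversality fails somewhere is covered by countably many locally Lipschitz images of subsets of
$$\mathbb R^n\times\mathcal N(K)\times\{\lambda\mid\|\lambda\|=1\}\times\mathbb R^{\dim\mathcal R-c}.$$
Its Hausdorff dimension is at most $\dim\mathcal R+\dim_H\mathcal N(K)-n<\dim\mathcal R$. So arbitrarily small $R$ lie outside it, which proves density. For the last assertion, exhaust $\mathbb R^n$ by closed balls and use Theorem 3.3(ii). □

For the (WVVI) on a convex set, all the cones can be evaluated.

**Corollary 3.1** *In Case (∗), let $K$ be closed and convex, and let the $C^1$ map $H$ be transversal at infinity at $\hat x$. For a residual set of $H$, this is true at every $\hat x$. Put $T:=\operatorname{cl}\operatorname{cone}(G(\hat x)-\hat y)$ and $H_u':=\nabla H(\hat x)u$. If $H_u'w\in T$ for some nonzero $w\in K^\infty\cap\ker H(\hat x)$, then $DG(\hat x,\hat y)(u)=\mathbb R^m$. Otherwise,*
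$$DG(\hat x,\hat y)(u)=H(\hat x)u+H'_u\big(\hat x-\Omega(\hat x,\hat y)\big)+T.$$

*Proof* Here $g(x,w)=-H(x)w$, so $T^\infty(w)=\emptyset$ unless $w\in K^\infty\cap\ker H(\hat x)$. Fix such a unit vector $w$, if there is one, and fix $\bar x\in\Omega(\hat x,\hat y)$. The cones $T_{\hat F}(K,\bar x)$ and $T^\infty(w)$ are contained in $T$, and they are closed by a diagonal argument.

Let $v=\gamma(\hat F(z)-\hat y)$ with $\gamma\ge0$ and $z\in K$. For small $t>0$, the points
$$\bar x+\gamma t(z-\bar x)\qquad\text{and}\qquad\bar x+\gamma\sqrt t\,(z-\bar x)+w/\sqrt t$$
belong to $K$. The affine map $\hat F-\hat y$ takes the values $tv$ and $\sqrt t\,v$ at them. Hence $v$ belongs to both cones, and both equal $T$. Now apply Theorems 3.3 and 3.4. □

**Remark 3.2** By the proof of Proposition 2.4, transversality in Corollary 3.1 holds if
$$\{H'_uw\mid u\in\mathbb R^n\}+H(\hat x)K^\infty=\mathbb R^m$$
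for every nonzero $w\in K^\infty\cap\ker H(\hat x)$. When $m=1$, the endpoints of $G(x)$ are expressed by the support function of $K$. In that case the corollary is closely related to the classical chain rule [16, Theorem 10.6].

For the (MWVVI), a matrix normalization removes the need for any regularity. Put
$$M(z):=\big(I+Q(z)Q(z)^\top\big)^{-1/2},\qquad P_z(u,v):=M(z)\big(v-Q(z)u\big).$$
For a linear map $P:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$, let $\Theta(P)$ be the set of limits of
$$c_i:=M(z_i)\big(\hat F(z_i)-\hat y\big)/t_i,\qquad t_i\downarrow0,\quad z_i\in K,\quad\rho_i\to\infty,\quad P_{z_i}\to P .$$

**Theorem 3.5** *In Case (∗∗), let $K$ be closed and let $Q$ be merely continuous. For every $(\hat x,\hat y)\in\operatorname{gph}G$ and every $u$,*
$$DG(\hat x,\hat y)(u)=D_0(u)\cup\bigcup_P\{v\mid P(u,v)\in\Theta(P)\}.$$

*Proof* By Lemma 3.1, we must identify the union over $P$ with $D_\infty(u)$. Since $f(\hat x+tu,z)=\hat F(z)+tQ(z)u$, equation (4) is equivalent to $P_{z_i}(u_i,v_i)=c_i$. Also $P_zP_z^\top=I$, so the maps $P_z$ are uniformly bounded.

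If $v\in D_\infty(u)$, pass to a subsequence with $P_{z_i}\to P$. Then $P(u,v)\in\Theta(P)$. Conversely, suppose that $P_{z_i}\to P$ and $c_i\to P(u,v)$, with $\rho_i\to\infty$. The pairs
$$(u_i,v_i):=(u,v)+P_{z_i}^\top\big(c_i-P_{z_i}(u,v)\big)$$
tend to $(u,v)$ and satisfy (4). □

The following examples illustrate the new term and the role of the assumptions. In all of them, $n=m=1$ and $(\hat x,\hat y)=(0,0)$.

**Example 3.1** Let $K=\mathbb R_+$ and $F(x,z)=1+xz$. Then $\hat F(z)=-z$, $\Omega(0,0)=\{0\}$ and $D_0(u)=(-\infty,u]$. Since $g(x,w)=-xw^2$, the map $F$ is transversal at infinity. Moreover, $T^\infty(1)=\mathbb R_-$ and $L=\mathbb R_-$. Theorem 3.3 gives
$$DG(0,0)(u)=\mathbb R\quad(u\le0),\qquad DG(0,0)(u)=(-\infty,u]\quad(u>0).$$
This agrees with the direct computation
$$G(x)=\Big[-\frac{(1+x^2)^2}{4|x|},+\infty\Big)\quad(-1<x<0),\qquad G(x)=(-\infty,x]\quad(0\le x<1).$$
Thus (1) is incomplete even though $|\hat F|$ is coercive and $D_0$ has closed graph. For $-1<x<0$, the only point of $\Omega(x,0)$ is $-1/x$, so the boundedness hypotheses of [2–4] fail.

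**Example 3.2** Let $K=\{0\}\cup[1,\infty)$ and $F(x,z)=-1/(1+z^2)$. Then $U=\emptyset$ and $D_0(u)=\{-u\}$, whereas Theorem 3.5 gives $DG(0,0)(u)=\{-u\}\cup\mathbb R_+$. So regularity cannot be omitted from Theorem 3.1. The data are semialgebraic, and $R=0$ is exceptional in the $(d+1)$-dimensional space $\mathcal R_d$. Hence the codimension bound in Theorem 3.2 is attained for every $d$.

**Example 3.3** Let $K=\mathbb R$ in Case (∗). For $H=0$, we have $DG(0,0)(u)=\{0\}$ for all $u$. For $H(x)=e^{-1/x^2}$ with $H(0)=0$, we have $DG(0,0)(u)=\mathbb R$ for all $u$. Thus no formula involving only the derivatives of $H$ at $\hat x$ can cover all smooth operators on unbounded sets.

## 4 Optimality conditions for the (GWVVI)

In this section $\hat x\in K$ and $\hat y=0$. For compact $K$, it is shown in [18, Theorem 4.3] that every solution satisfies
$$DG(\hat x,0)(0)\cap\operatorname{int}C=\emptyset.\tag{14}$$
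We determine when this survives on unbounded sets.

**Theorem 4.1** *Let $K$ be closed, $F$ be $C^1$, and $\hat x$ solve the (GWVVI). Then $D_0(0)\cap\operatorname{int}C=\emptyset$. If $F$ is regular at infinity at $(\hat x,0)$, the following are equivalent:*

(a) *condition (14) holds;*

(b) *$DG(\hat x,0)(0)\neq\mathbb R^m$;*

(c) *the sets $\Omega(x,0)$, for $x$ in some neighborhood of $\hat x$, lie in one bounded set.*

*Proof* Every vector of $D_0(0)$ is a limit of vectors $\hat F(z_i)/t_i$ with $z_i\in K$. These lie in the closed set $\mathbb R^m\setminus\operatorname{int}C$, which proves the first assertion.

Clearly (a) implies (b). If (c) holds, then $U=\emptyset$, and (2) gives (a). If (c) fails, there are $x_i\to\hat x$ and $z_i\in\Omega(x_i,0)$ with $\rho_i\to\infty$. With $t_i:=\|x_i-\hat x\|^{1/2}+1/i$, we have $(x_i-\hat x)/t_i\to0$. So $0\in U$, and (b) fails by (2). □

**Corollary 4.1** *Under the assumptions of Corollary 3.1, a solution $\hat x$ satisfies (14) if and only if $K^\infty\cap\ker H(\hat x)=\{0\}$. In particular, $DG(\hat x,0)(0)=\mathbb R^m\ne D_0(0)$ in each of the following cases:*

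(i) *$m=1$, $K$ is a cone, and $\hat x$ is a nonzero solution;*

(ii) *$K=\mathbb R^n$, $n\ge m$, and $\hat x$ is a solution.*

*Proof* The equivalence follows from Corollary 3.1 with $u=0$ and the first assertion of Theorem 4.1. In case (i), testing with $z=0$ and $z=2\hat x$ gives $H(\hat x)\hat x=0$. In case (ii), the range of $H(\hat x)$ misses $\operatorname{int}C$, so its rank is less than $m\le n$. □

Recall from [18] that $\hat x$ is a local optimal solution if $\hat F(z)\notin\operatorname{int}C$ for all $z\in K$ near $\hat x$. The arguments for local solutions in [18, Theorems 4.4 and 4.5] need no condition at infinity, once they are applied to the single term of (1) with $\bar x=\hat x$.

**Theorem 4.2** *Let $K$ be closed, $F$ be $C^1$ and $\hat x\in K$. If $\hat x$ is a local optimal solution, then $T_{\hat F}(K,\hat x)\cap\operatorname{int}C=\emptyset$. If $T_{\hat F}(K,\hat x)\cap C=\{0\}$, and in particular if $DG(\hat x,0)(0)\cap C=\{0\}$, then $\hat x$ is a local optimal solution.*

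*Proof* If $z_i\to\hat x$ in $K$ and $\hat F(z_i)/t_i$ tends to a point of $\operatorname{int}C$, then $\hat F(z_i)\in\operatorname{int}C$ for large $i$. This proves the first assertion.

If $\hat x$ is not a local optimal solution, there are $z_i\to\hat x$ in $K$ with $\hat F(z_i)\in\operatorname{int}C$. Then $t_i:=\|\hat F(z_i)\|$ is positive and tends to $0$. A cluster point of $\hat F(z_i)/t_i$ is a unit vector in $T_{\hat F}(K,\hat x)\cap C$. Finally, $T_{\hat F}(K,\hat x)\subset DG(\hat x,0)(0)$ by Lemma 3.1. □

**Example 4.1** Let $K=C=\mathbb R_+$ and $H(x)=x-1$. This strongly monotone complementarity problem has the solution $\hat x=1$. Since $\hat F\equiv0$, the Malgrange condition fails, but $H$ is transversal at infinity. Corollary 3.1 gives $DG(1,0)(u)=u(1-\mathbb R_+)$ for $u\ne0$, and $DG(1,0)(0)=\mathbb R$. So (14) fails. On the other hand, $D_0(0)=T_{\hat F}(K,1)=\{0\}$, and Theorem 4.2 recognizes $\hat x$ as a local optimal solution.
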